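# Betting on Disagreement in Information Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer who learns a long-lived receiver's subjective belief will usually find that it is wrong. We ask what the error is worth to her. In the repeated persuasion model of Li and Lin (2026), she can pay for obedience with bets: promises of future information after histories that the receiver finds likely and she does not. We give a one-variable formula for her long-run optimum, accurate to $O(1-\gamma)$, where $\gamma$ is the receiver's discount factor. Under any fixed disagreement she misses her first-best payoff by only $\Theta(q^{K/(1-\gamma)})$, where $K$ is the Kullback–Leibler divergence between the priors and $q<1$ is explicit. Bets show the receiver evidence against his belief, and we determine the exact trade-off between this evidence and her payoff as $\gamma\to1$. History-independent strategies cannot bet, so, contrary to the existing characterization, they do not attain the dynamic benchmark.

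## 1 Introduction

A designer (she) who advises the same receiver (he) repeatedly can reward his obedience with future information. Li and Lin (2026) study this relationship when states are i.i.d., the designer knows their distribution, and the receiver holds a subjective belief about it. They show how she can learn his belief, and they propose that she then follow a fixed calendar of exploitation and compensation. As the receiver becomes patient, such calendars approach $U_{\rm IR}$, her best payoff subject to his expecting at least his uninformed payoff.

For example, a platform always wants a user to proceed with his request, while the user wants to proceed only if it will succeed. The success probability is $0.3$, and the user believes it is $0.2$. No calendar makes him proceed more than $47.5\%$ of the time. But the platform can also make this offer: "Always proceed, and whenever the recent record suggests that you are right about the success rate, I will give you honest advice." The user always expects to collect soon. The platform knows that he rarely will. If his discount factor is $0.999$, he proceeds more than $99.9\%$ of the time.

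What is a wrong belief worth to the designer, and how much evidence against it must she disclose to collect that value? We answer both questions for arbitrary finite states, actions and payoffs. Let $b$ be the receiver's per-period value of full information. Let $\ell$ be his per-period loss, relative to having no information, from always doing what the designer prefers.

Our first main result is a formula for the dynamic benchmark (Theorems 1 and 2). By linear programming duality, $U_{\rm IR}=\min_\lambda H(\lambda)$ for a piecewise linear function $H$. We show that the long-run benchmark is
$$\min_{\lambda\ge0}\mathbb E\,H(\lambda Z)-O(1-\gamma),$$
where $Z$ is the all-time maximum of the discounted likelihood ratio between the two priors. Under fixed disagreement, the loss from the first best is $\Theta(q^{K/(1-\gamma)})$ with $q=\ell/(\ell+b)$. The passage from $U_{\rm IR}$ to the first best occurs when the priors differ by order $\sqrt{1-\gamma}$, and we compute the whole transition curve.

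Our second main result prices evidence (Theorem 3). In the limit, each nat of evidence per $1/(1-\gamma)$ periods lets the designer lower the receiver's per-period payoff by exactly $b$. A designer with a favorite action therefore needs $\ell/b$ nats per $1/(1-\gamma)$ periods to approach her first best, for any nonzero disagreement.

These results revise the characterization of the dynamic benchmark in Li and Lin (2026), which reduces general strategies first to direct ones and then to history-independent ones. When the receiver forecasts signals with his own belief, both reductions lose payoff. For a designer with a favorite action and any fixed disagreement, the losses are as follows.

| Strategies | Long-run loss from the first best as $\gamma\to1$ |
|---|---|
| Direct and history-independent | $\Theta(1)$ |
| Direct | $\Theta(1-\gamma)$ |
| Unrestricted | $\Theta(q^{K/(1-\gamma)})$ |

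### 1.1 Related Work

The stage game is Bayesian persuasion (Kamenica and Gentzkow, 2011) with heterogeneous priors (Alonso and Câmara, 2016). Information serves as a reward in Ely and Szydlowski (2020), Zhao et al. (2021) and Ball (2023). Closest in this line are Saeedi, Shen and Shourideh (2024), whose principal keeps an agent waiting by promising disclosure in the state that the agent overweights. Their state is drawn once. With i.i.d. states, disagreement about histories compounds, which drives our results.

That different priors invite bets is well understood when transfers are available (Eliaz and Spiegler, 2007; Adrian and Westerfield, 2009). We borrow the method of cumulative multipliers from contracting under limited commitment (Thomas and Worrall, 1988; Miao and Zhang, 2015; Marcet and Marimon, 2019), where running maxima also appear (Grochulski and Zhang, 2011). Welfare weights that move with likelihood ratios appear in Beker and Espino (2011). Our contribution on this side is the explicit value and its sharp asymptotics.

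Our multiplier is a CUSUM statistic (Page, 1954), of the kind that Poor (1998) uses for exponential delay penalties. The occasional tests in Section 4 resemble data-efficient change detection (Banerjee and Veeravalli, 2013). Lemmas 3 and 4 adapt classical ladder-epoch and Cramér–Lundberg arguments (Feller, 1971).

Finally, Ba (2023) and Ko (2025) study agents who abandon a model when a Bayes factor grows large, which motivates our measure of evidence. Gossner (2011) uses the entropy chain rule to bound the value of a reputation. We know of no earlier counterpart to the trade-off in Theorem 3.

## 2 Models and Preliminaries

### 2.1 Models

**The game.** The sets of states $\Omega$ and actions $A$ are finite. The designer's and receiver's payoffs are $u,v:A\times\Omega\to[0,1]$. The signal set $S$ is finite, with $|S|\ge|\Omega||A|$.

The designer commits to a strategy that maps each public history of schemes, signals and actions to a signaling scheme $\pi_t:\Omega\to\Delta(S)$. In each period $t\le T$, the receiver sees a signal drawn from $\pi_t(\cdot\mid\omega_t)$ and takes an action $a_t$. Write $u_t=u(a_t,\omega_t)$ and $v_t=v(a_t,\omega_t)$.

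States are i.i.d. with law $\mu_D$. The receiver believes that they are i.i.d. with law $\mu_R$, and he never revises this belief. Let $\mathbb E_D$ and $\mathbb E_R$ be the corresponding expectations. The designer maximizes $\mathbb E_D\sum_tu_t$. The receiver maximizes $\mathbb E_R\sum_t\gamma^tv_t$, where $\gamma\in(0,1)$.

**Remark.** Li and Lin do not specify the law under which the receiver forecasts future signals. For his payoff from obeying a history-independent strategy, the choice is immaterial. We use his own belief. This makes him a Bayesian with prior $\mu_R$, and it matches the way their obedience constraint weights the current signal.

**Benchmarks.** The *dynamic benchmark* $\mathcal U_T^{**}$ is the supremum of the designer's payoff over her strategies and the receiver's best responses, when she knows $\mu_R$. Strategies can be concatenated, so $\mathcal U_T^{**}$ is superadditive and
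$$W(\gamma)=\lim_{T\to\infty}\mathcal U_T^{**}/T$$
exists.

For an obeyed direct scheme $\pi:\Omega\to\Delta(A)$, let $U(\pi)$ be the designer's payoff under $\mu_D$ and $V(\pi)$ the receiver's payoff under $\mu_R$. Define
$$V_0=\max_a\mathbb E_Rv(a,\omega),\qquad V_1=\max_\pi V(\pi),\qquad b=V_1-V_0,$$
$$U_{\rm FB}=\max_\pi U(\pi),\qquad U_{\rm IR}=\max\{U(\pi):V(\pi)\ge V_0\},$$
$$\ell=V_0-\max\{V(\pi):U(\pi)=U_{\rm FB}\},\qquad q=\frac{\ell}{\ell+b}.$$
Also let $L=\mu_R/\mu_D$, $M=\max_\omega L(\omega)$ and $K=\mathrm{KL}(\mu_R\|\mu_D)$. Logarithms are natural.

Following Li and Lin, a *DDP strategy* uses direct schemes until the receiver disobeys and gives no information afterwards. It is *history-independent* if its schemes before disobedience depend only on $t$.

### 2.2 Regularity Assumptions

**Assumption 1.** Both priors have full support.

**Assumption 2.** $b>0$ and $\ell>0$.

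If $b=0$, information is worthless to the receiver. If $\ell\le0$, then $U_{\rm IR}=U_{\rm FB}$ already. Under Assumption 2, $U_{\rm IR}<U_{\rm FB}$.

### 2.3 Participation and Obedience

Let $\mathcal F_t$ be generated by the states, signals and actions up to period $t$. Put $G_{T+1}=0$ and
$$G_t=\mathbb E_R\Big[\sum_{s=t}^T\gamma^{s-t}(v_s-V_0)\,\Big|\,\mathcal F_{t-1}\Big].$$
Because states are i.i.d. and strategies use only the public history, $G_t$ is a function of the public history.

**Lemma 1.** *If the receiver best responds, then $G_t\ge0$ almost surely under both priors. If he best responds by obeying a history-independent DDP strategy, the designer earns at most $TU_{\rm IR}$.*

*Proof.* The two priors give positive probability to the same histories. If $G_t<0$ at one of them, the receiver gains by playing his best uninformed action from then on.

The second claim is Li and Lin's averaging argument. Here each $G_t$ is deterministic, and $\sum_t(V(\pi_t)-V_0)=\sum_t(G_t-\gamma G_{t+1})\ge0$. So the average scheme is feasible for $U_{\rm IR}$. ∎

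For the converse direction, a *plan* assigns to every finite sequence of signals a scheme, together with a recommended action for each of its signals. Its *surplus* after $t-1$ signals is
$$(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E_R[v_{t+n}-V_0],$$
computed conditionally on those signals and under obedience.

**Lemma 2.** *Let $\gamma\ge3/4$, and let $m$ satisfy $\gamma^m\le(1-\gamma)/2$. Suppose a plan has surplus at least $2(1-\gamma)$ after every signal sequence of positive probability. Let the designer follow it for $T-m$ periods, recommend the receiver's best action in the last $m$ periods, and give no information after any disobedience. Then obedience is a best response, and it remains one for every larger discount factor.*

*Proof.* See Appendix A. ∎

We call this strategy the *implementation* of the plan. Since $m$ does not depend on $T$, it has the same long-run payoff as the plan.

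## 3 Characterization of the Dynamic Benchmark

### 3.1 A One-Variable Formula

For $x\ge0$ and $r\in[V_0,V_1)$, let
$$H_r(x)=\max_\pi\{U(\pi)+x(V(\pi)-r)\}=\sum_\omega\max_a\big[\mu_D(\omega)u(a,\omega)+x\mu_R(\omega)v(a,\omega)\big]-xr.$$
This function is convex, piecewise linear and 1-Lipschitz, and $H_r(0)=U_{\rm FB}$. With $\ell_r=\ell+r-V_0$, its slope rises from $-\ell_r$ to $V_1-r=\ell+b-\ell_r$. Its left and right derivatives $H_r^-(x)$ and $H_r^+(x)$ are the smallest and largest values of $V(\pi)-r$ among the maximizers.

Define
$$X_0=1,\qquad X_n=\prod_{i=1}^n\gamma L(\omega_i),\qquad Z_n=\max_{k\le n}X_k,\qquad Z=\sup_nX_n.$$
Since $\mathbb E_DX_n=\gamma^n$, we have $\mathbb E_DZ<\infty$. Moreover, almost surely under $\mu_D$, $X_n\to0$ and $Z_n=Z$ for all large $n$. Put
$$\Psi(r)=\min_{\lambda\ge0}\mathbb E_DH_r(\lambda Z).$$
Because $H_r(x)\ge x(V_1-r)$, $H_r(0)\le1$ and $H_r^+(0)<0$, a minimizer $\lambda_r$ exists and satisfies
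$$0<\lambda_r\,\mathbb E_DZ\le\frac1{V_1-r}.\tag{1}$$

**Theorem 1.** *If $\gamma\ge1-b/4$, then*
$$\Psi(V_0)-\frac{4(1-\gamma)}b\ \le\ \Psi\big(V_0+2(1-\gamma)\big)\ \le\ W(\gamma)\ \le\ \Psi(V_0).$$

With a common prior, $Z=1$ and $\Psi(V_0)=U_{\rm IR}$. In that case Theorem 1 recovers Li and Lin's limit and adds a rate.

We now describe the plan behind the lower bound. Optimality of $\lambda_r$ gives
$$\mathbb E_D[ZH_r^-(\lambda_rZ)]\le0\le\mathbb E_D[ZH_r^+(\lambda_rZ)].$$
Hence for some $\beta\in[0,1]$ the nondecreasing function $g=(1-\beta)H_r^-+\beta H_r^+$ satisfies
$$\mathbb E_D[Zg(\lambda_rZ)]=0.\tag{2}$$

> **Algorithm 1: The betting plan with parameter $r$.** Set $x_1=\lambda_r$. In period $t$:
>
> 1. Reveal $\omega_t$ and recommend an action maximizing $\mu_D(\omega_t)u(a,\omega_t)+x_t\mu_R(\omega_t)v(a,\omega_t)$. Break ties for the receiver with probability $\beta$ and against him otherwise.
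> 2. Set $x_{t+1}=\max\{\lambda_r,\ \gamma L(\omega_t)x_t\}$.

The weight $x_t$ measures how much the advice serves the receiver. It moves up on states that he considers sufficiently more likely than the designer does. He therefore expects higher weights than she does, and he is paid with that difference. The next identity converts his forecast into her long-run distribution.

**Lemma 3.** *For every bounded measurable $f$,*
$$(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E_Rf(Z_n)=\frac{\mathbb E_D[Zf(Z)]}{\mathbb E_DZ}.$$

*Proof.* See Appendix B.1. ∎

*Proof of Theorem 1.* For $\lambda\ge0$, consider the process
$$x_1=\lambda,\qquad x_{t+1}=\max\{\lambda,\gamma L(\omega_t)x_t\}.$$
Reversing the order of the states shows that $x_{n+1}$ has the law of $\lambda Z_n$, under either prior.

*Upper bound.* Fix any strategy, any best response and any $\lambda\ge0$. Changing measure in period $t$ gives
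$$G_t=\mathbb E_D\big[L(\omega_t)(v_t-V_0+\gamma G_{t+1})\mid\mathcal F_{t-1}\big].$$
Multiply by $x_t$. Since $\gamma L(\omega_t)x_t\le x_{t+1}$ and $G_{t+1}\ge0$,
$$\mathbb E_D[x_tG_t]-\mathbb E_D[x_{t+1}G_{t+1}]\le\mathbb E_D[x_tL(\omega_t)(v_t-V_0)].$$
The left sides sum to $\lambda G_1\ge0$. Therefore
$$\sum_{t=1}^T\mathbb E_Du_t\le\sum_{t=1}^T\mathbb E_D\big[u_t+x_tL(\omega_t)(v_t-V_0)\big]\le\sum_{t=1}^T\mathbb E_DH_{V_0}(\lambda Z_{t-1}).$$
Divide by $T$, apply dominated convergence, and minimize over $\lambda$. This gives $W(\gamma)\le\Psi(V_0)$.

*Lower bound.* At weight $x$, Algorithm 1 gives the receiver the expected payoff $r+g(x)$ and the designer $H_r(x)-xg(x)$.

Every reachable weight is at least $\lambda_r$. Along each sequence of states, later weights are nondecreasing in the current weight. Since $g$ is nondecreasing, the surplus after any history is at least
$$r-V_0+(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E_Rg(\lambda_rZ_n)=r-V_0,$$
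where the equality follows from Lemma 3 and (2).

By bounded convergence and (2), the designer's expected per-period payoff tends to
$$\mathbb E_D\big[H_r(\lambda_rZ)-\lambda_rZg(\lambda_rZ)\big]=\Psi(r).$$
Take $r=V_0+2(1-\gamma)$. Then $r\le V_1-b/2$ and $\gamma\ge3/4$, so Lemma 2 gives $W(\gamma)\ge\Psi(r)$.

*The gap.* By (1), $\Psi(V_0)\le\Psi(r)+(r-V_0)\lambda_r\mathbb E_DZ\le\Psi(r)+4(1-\gamma)/b$. ∎

### 3.2 The Value of Disagreement

One number summarizes the law of $Z$. If $\gamma M\le1$, set $\kappa=0$. Otherwise the convex function $\theta\mapsto\mathbb E_D(\gamma L)^\theta$ equals $\gamma$ at $\theta=1$ and is unbounded, so there is a unique $\kappa>0$ with
$$\mathbb E_D(\gamma L)^{1+1/\kappa}=1.$$
Let $Y_\kappa$ have the Pareto law $\Pr(Y_\kappa>y)=y^{-(1+1/\kappa)}$ for $y\ge1$, with $Y_0=1$. Its mean is $1+\kappa$. Define
$$\Lambda_r(\kappa)=U_{\rm FB}-\min_{\lambda\ge0}\mathbb EH_r(\lambda Y_\kappa),\qquad q_r=\frac{\ell_r}{\ell+b}.$$
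Let $\underline x$ and $\overline x$ be the smallest and largest kinks of $H_r$ in $(0,\infty)$. They depend on neither $r$ nor $\gamma$.

**Theorem 2.** *For every $\gamma\in(0,1)$ and $r\in[V_0,V_1)$,*
$$\frac{\Lambda_r(\kappa)}M\le U_{\rm FB}-\Psi(r)\le M\Lambda_r(\kappa)\qquad\text{and}\qquad\underline x\,\ell_r\,q_r^\kappa\le\Lambda_r(\kappa)\le\overline x\,\ell_r\,q_r^\kappa.$$

The proof uses one lemma. For an integrable $X\ge1$, let $X^*$ be its size-biased version, so that $\mathbb Ef(X^*)=\mathbb E[Xf(X)]/\mathbb EX$. In particular, $\Pr(Y_\kappa^*>y)=y^{-1/\kappa}$. Write $\preceq$ for the usual stochastic order, and take $Z$ under $\mu_D$.

**Lemma 4.** *If $\kappa>0$, then $Y_\kappa/M\preceq Z\preceq Y_\kappa$ and $Y^*_\kappa/M\preceq Z^*\preceq Y^*_\kappa$.*

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 2.* The convex function $\lambda\mapsto\mathbb EH_r(\lambda X)$ has right derivative $\mathbb EX\cdot\mathbb EH_r^+(\lambda X^*)$. Hence
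$$U_{\rm FB}-\min_\lambda\mathbb EH_r(\lambda X)=\mathbb EX\cdot J(X^*),\qquad J(X^*)=\int_0^\infty\big(-\mathbb EH_r^+(\lambda X^*)\big)_+\,d\lambda.$$
If $\kappa=0$, then $Z=Y_0=1$ and both claims follow at once. Suppose $\kappa>0$.

The functional $J$ is nonincreasing in the stochastic order, and $J(X^*/M)=MJ(X^*)$. So Lemma 4 gives
$$J(Y_\kappa^*)\le J(Z^*)\le MJ(Y_\kappa^*),\qquad\frac{1+\kappa}M\le\mathbb E_DZ\le1+\kappa.$$
Multiplying proves the first claim.

For the second claim, note that
$$\ell_r-(\ell+b)\mathbf 1\{x\ge\underline x\}\le-H_r^+(x)\le\ell_r-(\ell+b)\mathbf 1\{x\ge\overline x\}.$$
For any $c>0$ we have $\Pr(\lambda Y_\kappa^*\ge c)=\min\{1,(\lambda/c)^{1/\kappa}\}$, and
$$(1+\kappa)\int_0^\infty\Big(\ell_r-(\ell+b)\min\{1,(\lambda/c)^{1/\kappa}\}\Big)_+d\lambda=c\,\ell_r\,q_r^\kappa.$$
Take $c=\underline x$ and $c=\overline x$. ∎

**Corollary 1 (Fixed disagreement).** *Fix $\mu_R\ne\mu_D$. As $\gamma\to1$,*
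$$U_{\rm FB}-W(\gamma)=\Theta\big(q^{K/(1-\gamma)}\big).$$

**Corollary 2 (Small disagreement).** *Fix $u,v,\mu_D$, with Assumption 2 holding at $\mu_R=\mu_D$. Let $\gamma\to1$, and let $\mu_R$ vary so that $K/(1-\gamma)\to\kappa_0\in[0,\infty)$. Then*
$$W(\gamma)\to U_{\rm FB}-\Lambda_{V_0}(\kappa_0),$$
*where the right side is computed at $\mu_R=\mu_D$. This limit equals $U_{\rm IR}$ at $\kappa_0=0$ and tends to $U_{\rm FB}$ as $\kappa_0\to\infty$.*

Both corollaries are proved in Appendix B.3.

**Example.** Return to the platform. It earns $1$ when the user proceeds, and the user earns $1$ when his decision matches the state. The success probability is $0.3$, and he believes it is $y<1/2$. Then $b=y$ and $\ell=1-2y$, and the only kink is at $0.7/(1-y)$. Theorem 2 gives
$$\Lambda_{V_0}(\kappa)=0.7\,q^{1+\kappa}=(U_{\rm FB}-U_{\rm IR})\,q^\kappa.$$
For $y=0.2$ we get $U_{\rm IR}=0.475$. If also $\gamma=0.999$, inequality (4) in Appendix B.3 gives $\kappa\ge24.7$. Hence $1-W(\gamma)\le0.602\cdot0.7525^{24.7}<0.001$.

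### 3.3 Implications for Learning

Fix $\mu_R\ne\mu_D$. By Corollary 1 and the last clause of Lemma 2, $\mathcal U_T^{**}/T$ tends to $U_{\rm FB}$ as $\gamma\to1$ and $T\to\infty$, in either order. By Lemma 1, obeyed history-independent strategies earn at most $U_{\rm IR}$ per period. So Propositions 1 and 3 of Li and Lin (2026) fail for a receiver who forecasts with his own belief.

The main gap is in their Lemma 6, which averages schemes over histories under the true law. Such averaging preserves the designer's payoff, but it does not preserve the receiver's conditional continuation payoffs.

Their Algorithm 5 uses an obeyed history-independent strategy after $O(\log^2T)$ expected periods of learning. For $\gamma$ near one, its regret against $\mathcal U_T^{**}$ is therefore linear. Their Theorem 3 should be read as a guarantee against the best history-independent DDP strategy. Their upper bound on static regret is unaffected.

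Their learning procedure can, however, be combined with betting. We use their Lemma 3: under their Assumptions 1–4, their Algorithm 3 returns $\hat\mu$ with $\|\hat\mu-\mu_R\|_1\le\varepsilon$ against a best-responding receiver, and its expected duration is bounded independently of $T$. Its proof bounds gains from manipulation by discounting alone, so it applies whatever the designer does afterwards.

**Corollary 3 (Unknown belief).** *Under those assumptions, let $\gamma\ge1-b/4$. A designer who does not know $\mu_R$ can earn a long-run average payoff of at least $\Psi(V_0+3(1-\gamma))$. In particular, she attains the rate in Corollary 1 and the limit in Corollary 2.*

*Proof.* See Appendix B.4. ∎

## 4 The Evidence Needed to Bet

Algorithm 1 reveals every state, so the record against the receiver's belief grows quickly. We now ask how slowly it can grow.

Let $\mu\pi$ be the distribution of the signal under prior $\mu$ and scheme $\pi$, and let $k(\pi)=\mathrm{KL}(\mu_D\pi\|\mu_R\pi)$. The *evidence* $\mathcal E_T$ is the expected log Bayes factor of the public history in favor of $\mu_D$ against $\mu_R$. By the chain rule,
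$$\mathcal E_T=\sum_{t=1}^T\mathbb E_Dk(\pi_t).$$
As in Li and Lin, realized payoffs are not part of the history.

Let $W(\gamma,e)$ be the upper limit, as $T\to\infty$, of the designer's best average payoff against a best-responding receiver subject to $\mathcal E_T\le e(1-\gamma)T$.

**Theorem 3.** *If $\mu_R\ne\mu_D$ and $e>0$, then*
$$\lim_{\gamma\to1}W(\gamma,e)=\Gamma(e):=\max\big\{U(\pi):\ \pi\text{ direct},\ \mu_D\pi=\mu_R\pi,\ V(\pi)\ge V_0-be\big\}.$$

The equality constraint says that ordinary recommendations must carry no evidence. The budget is spent on bets, which relax individual rationality at the rate $b$ per nat.

### 4.1 Necessity of Evidence

Let $\hat\pi_t$ be the direct scheme obtained by composing $\pi_t$ with the receiver's response in period $t$. Let $\bar\pi=\frac1T\sum_t\mathbb E_D\hat\pi_t$, so that the designer's average payoff is $U(\bar\pi)$.

**Lemma 5.** *If $\gamma\ge1/2$, then for every $T$, every strategy and every best response,*
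$$\frac{\mathcal E_T}T\ge(1-\gamma)\frac{V_0-V(\bar\pi)}b-\frac{(1-\gamma)^2}{b^2}.\tag{3}$$

The proof tracks the logarithm of what the designer can still promise. Exploitation depletes this reserve. In expectation, winning bets replenishes it by at most the evidence they generate.

*Proof.* Let $y_t=b-(1-\gamma)G_t$. Lemma 1 and the finite horizon give $0<y_t\le b$, and $y_{T+1}=b$. Put $\tilde y_t=\mathbb E_R[y_{t+1}\mid\mathcal F_{t-1}]\le b$. The recursion for $G_t$ gives
$$y_t=(1-\gamma)\big(V_1-V(\hat\pi_t)\big)+\gamma\tilde y_t\ \ge\ \tilde y_t\Big(1+(1-\gamma)\frac{V_0-V(\hat\pi_t)}b\Big).$$

The variable $y_{t+1}$ depends only on the public history. So, with $s_t$ the period-$t$ signal,
$$\tilde y_t=\mathbb E_D\Big[y_{t+1}\frac{(\mu_R\pi_t)(s_t)}{(\mu_D\pi_t)(s_t)}\,\Big|\,\mathcal F_{t-1}\Big].$$
Jensen's inequality yields $\log\tilde y_t\ge\mathbb E_D[\log y_{t+1}\mid\mathcal F_{t-1}]-k(\pi_t)$.

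Combine the two inequalities, take expectations, and sum over $t$:
$$0\ge\log\frac{y_1}b\ge\sum_t\mathbb E_D\log\Big(1+(1-\gamma)\frac{V_0-V(\hat\pi_t)}b\Big)-\mathcal E_T.$$
Now apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, together with $-b\le V_0-V(\hat\pi_t)\le1$. ∎

### 4.2 A Plan with Rare Tests

Fix $0\le e'<e$ and a scheme $\pi$ that is feasible for $\Gamma(e')$. For small $\varepsilon>0$, the function
$$\varphi=\frac12-\varepsilon+\frac{2\varepsilon(L-1)}{\mathbb E_D(L-1)^2}$$
takes values in $[0,1]$. Its mean is $\frac12-\varepsilon$ under $\mu_D$ and $\frac12+\varepsilon$ under $\mu_R$.

Let $\rho=(1-2\varepsilon)/(1+2\varepsilon)$. Since $\log(1/\rho)/(1-\rho)\to1$ as $\varepsilon\to0$, we can fix $\varepsilon$ and $c$ such that
$$c(1-\rho)>e',\qquad c\log(1/\rho)<e.$$
Put $h=1-\gamma$, $N=\lceil h^{-1/2}\rceil$ and $n=\lceil h^{-2}\rceil$. Fix two distinct actions $a^\circ$ and $a'$.

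> **Algorithm 2: Rare tests.** Start at level $0$.
>
> 1. At level $0$, with probability $1-ch$, recommend according to $\pi$ and stay. With probability $ch$, independently of the state, send "start", recommend $a'$, and move to level $1$.
> 2. At levels $1,\dots,N-1$, with probability $\varphi(\omega_t)$, recommend $a'$ and move up one level. Otherwise recommend $a^\circ$ and move down one level.
> 3. At level $N$, recommend the receiver's best action for $n$ periods, then return to level $0$.

The receiver expects a fixed fraction of the tests to reach level $N$. In truth, almost all of them fail after a few weak signals.

**Lemma 6.** *For $\gamma$ near one, Algorithm 2 satisfies the hypothesis of Lemma 2. Its implementation has $\mathcal E_T\le e(1-\gamma)T$ for all large $T$, and its long-run payoff is at least $U(\pi)-O(1-\gamma)$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Lemma 6 gives $\liminf_{\gamma\to1}W(\gamma,e)\ge\Gamma(e')$ for all $e'<e$. The best uninformed action is always feasible for $\Gamma$, so $\Gamma$ is finite and concave on $[0,\infty)$. It is therefore continuous at $e>0$, which proves the lower bound.

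Conversely, suppose $\mathcal E_T\le e(1-\gamma)T$. Data processing and convexity give $k(\bar\pi)\le e(1-\gamma)$. By Pinsker's inequality,
$$\|\mu_D\bar\pi-\mu_R\bar\pi\|_1^2\le2e(1-\gamma).$$
Lemma 5 gives $V(\bar\pi)\ge V_0-be-(1-\gamma)/b$. Thus every limit point of $\bar\pi$ as $\gamma\to1$ is feasible for $\Gamma(e)$. Compactness of the set of direct schemes proves the upper bound. ∎

### 4.3 Designers with a Favorite Action

Say that the designer has a *favorite action* $a^\circ$ if it is her unique best action in every state.

**Corollary 4.** *Suppose the designer has a favorite action and $\mu_R\ne\mu_D$.*

1. *For $e>0$, $\lim_{\gamma\to1}W(\gamma,e)=U_{\rm FB}$ if and only if $e\ge\ell/b$.*
2. *The best long-run payoff of obeyed DDP strategies is $U_{\rm FB}-\Theta(1-\gamma)$.*

*Proof.* Only the constant scheme $\pi^\circ\equiv a^\circ$ attains $U_{\rm FB}$. It satisfies $\mu_D\pi^\circ=\mu_R\pi^\circ$ and $V(\pi^\circ)=V_0-\ell$. Part 1 follows from Theorem 3.

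For part 2, run Algorithm 2 with $\pi=\pi^\circ$. The signal "start" is then simply the recommendation $a'$, so the implementation is a DDP strategy. By Lemma 6 it loses $O(1-\gamma)$.

Conversely, take an obeyed DDP strategy and let $\eta_t=\max_\omega(1-\pi_t(a^\circ\mid\omega))$. Then $\pi_t=(1-\eta_t)\pi^\circ+\eta_t\pi_t'$ for some scheme $\pi'_t$. Put
$$K'=\mathrm{KL}(\mu_D\|\mu_R),\qquad c_0=\min_{\omega,\,a\ne a^\circ}\mu_D(\omega)\big(u(a^\circ,\omega)-u(a,\omega)\big)>0.$$
We have
$$k(\pi_t)\le K'\eta_t,\qquad V(\pi_t)\le V_0-\ell+\eta_t,\qquad U(\pi_t)\le U_{\rm FB}-c_0\eta_t.$$
With $\bar\eta=\frac1T\sum_t\mathbb E_D\eta_t$, inequality (3) gives
$$K'\bar\eta\ge(1-\gamma)\frac{\ell-\bar\eta}b-\frac{(1-\gamma)^2}{b^2}.$$
Hence $\bar\eta=\Omega(1-\gamma)$ uniformly in $T$, and the average loss is at least $c_0\bar\eta$. ∎

Together with Corollary 1, part 2 shows that the restriction to direct schemes in Li and Lin's Lemma 5 also loses payoff. The designer can condition only on what was publicly signaled. If signals must be recommendations, she can bet only by sometimes recommending an action she dislikes.

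## 5 Discussion

Knowing the receiver's belief tells the designer which recommendations he will follow, and it also tells her which promises he overvalues. For a patient receiver, the second use is enough to bring her to the first best under any fixed disagreement.

Three questions remain open here. First, Theorem 1 leaves a gap of order $1-\gamma$, so we do not determine the exact benchmark at a fixed discount factor, or the best regret against it. Second, our receiver never revises his belief. Theorem 3 measures how much evidence he must overlook, but a receiver who anticipates revising his belief would value the bets differently. Third, a designer who could privately record past states might hide from the receiver that he is losing. The upper bound in Theorem 1 does not cover such a designer.

## A Omitted Proofs in Section 2

*Proof of Lemma 2.* Compute $G_t$ under obedience, and let $t\le T-m+1$. If the plan ran forever, the corresponding discounted sum would be at least $2$.

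Replacing the plan by full information in periods $T-m+1,\dots,T$ cannot lower this sum. Deleting the periods after $T$ lowers it by at most $\gamma^m/(1-\gamma)\le1/2$. Hence $G_t\ge3/2$. For later $t$, clearly $G_t\ge0$.

A first deviation in a period $t\le T-m$ gains at most $1$ and forfeits at least $\gamma G_{t+1}\ge9/8$. In the last $m$ periods, obedience gives the highest possible payoff. So obedience is optimal.

For $\gamma'\ge\gamma$ we have
$$G_t(\gamma')-G_t(\gamma)=\mathbb E_R\big[\gamma'\big(G_{t+1}(\gamma')-G_{t+1}(\gamma)\big)+(\gamma'-\gamma)G_{t+1}(\gamma)\mid\mathcal F_{t-1}\big].$$
This is nonnegative by backward induction, so obedience remains optimal at $\gamma'$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3

Let $B_k$ be the event that $X_k>X_j$ for all $j<k$, with $B_0$ the sure event. A change of measure gives
$$I(f):=\sum_{k\ge0}\mathbb E_D[X_kf(X_k);B_k]=\sum_{k\ge0}\gamma^k\,\mathbb E_R[f(X_k);B_k].$$
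The maximum is first attained at time $k$ exactly when $B_k$ occurs and no later term exceeds $X_k$. The latter event is independent of the first $k$ states. Hence
$$\mathbb E_D[Zf(Z)]=I(f)\,\mathbb P_D(Z=1),$$
$$\sum_{n\ge0}\gamma^n\mathbb E_Rf(Z_n)=I(f)\sum_{j\ge0}\gamma^j\,\mathbb P_R(Z_j=1).$$
So the two sides of the lemma are positive multiples of the same linear functional. Both equal $1$ at $f\equiv1$, and therefore they coincide. ∎

### B.2 Proof of Lemma 4

Let $\theta=1+1/\kappa$. Fix $z\ge1$ and let $\tau=\inf\{n:X_n>z\}$. Under $\mu_D$, the process $X_n^\theta$ is a martingale that tends to zero and is bounded by $(Mz)^\theta$ up to time $\tau$. Optional stopping gives
$$\mathbb E_D[X_\tau^\theta;\tau<\infty]=1.$$
On $\{\tau<\infty\}=\{Z>z\}$ we have $z<X_\tau\le Mz$. Thus
$$(Mz)^{-\theta}\le\mathbb P_D(Z>z)\le z^{-\theta}.$$
By Lemma 3 and a change of measure,
$$\Pr(Z^*>z)=\mathbb E_R[\gamma^\tau;\tau<\infty]=\mathbb E_D[X_\tau^\theta X_\tau^{-1/\kappa};\tau<\infty]\in\big[(Mz)^{-1/\kappa},z^{-1/\kappa}\big].$$
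For $z<1$ the comparisons are trivial, since $Z,Z^*,Y_\kappa,Y^*_\kappa\ge1$. ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* For $\gamma$ near one, $\gamma M>1$. Put $\alpha=1/\kappa$ and $\delta=\log(1/\gamma)$. The equation defining $\kappa$ becomes $\log\mathbb E_RL^\alpha=(1+\alpha)\delta$.

By Jensen's inequality and Hoeffding's lemma, its left side lies between $\alpha K$ and $\alpha K+C\alpha^2$, where $C$ depends only on the priors. Dividing by $\alpha\delta$ gives
$$\frac K\delta\le1+\kappa\le\frac K\delta+\frac C{\kappa\delta}.\tag{4}$$
The left inequality keeps $\kappa\delta$ away from zero. Hence $\kappa=K/(1-\gamma)+O(1)$.

For $r=V_0+O(1-\gamma)$ we have $q_r=q\,(1+O(1-\gamma))$, so $q_r^\kappa=\Theta(q^{K/(1-\gamma)})$. Theorems 1 and 2 complete the proof. ∎

*Corollary 2.* Since $K\to0$, we have $\mu_R\to\mu_D$ and $M\to1$. Let $\chi^2=\mathbb E_D(L-1)^2$. For fixed $\theta$, Taylor expansion gives
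$$K=\tfrac12\chi^2+O(\chi^3),\qquad\mathbb E_DL^\theta=1+\tfrac12\theta(\theta-1)\chi^2+O(\chi^3).$$
Thus for fixed $x>0$ and $\theta=1+1/x$,
$$\log\mathbb E_D(\gamma L)^\theta=(1-\gamma)\,\theta\,\big(\kappa_0/x-1+o(1)\big).$$
The left side is negative exactly when $x>\kappa$. Therefore $\kappa\to\kappa_0$.

It remains to check that $\Lambda_r(\kappa)$ is jointly continuous in $(\mu_R,r,\kappa)$. As in (1), the minimizing $\lambda$ is at most $1/(V_1-r)$. Changing $(\mu_R,r)$ to $(\mu_R',r')$ changes $H_r(x)$ by at most $x(\|\mu_R-\mu_R'\|_1+|r-r'|)$. Finally, $H_r$ is 1-Lipschitz, and the monotone coupling gives $\mathbb E|Y_\kappa-Y_{\kappa'}|=|\kappa-\kappa'|$.

Theorems 1 and 2 now give the limit. Its value at $\kappa_0=0$ follows from linear programming duality, and its behavior as $\kappa_0\to\infty$ follows from Theorem 2. ∎

### B.4 Proof of Corollary 3

Fix a plan and a signal history. The expected payoff $j$ periods later depends on $j+1$ fresh states. Changing the belief from $\mu$ to $\mu'$ therefore changes it by at most $(j+1)\|\mu-\mu'\|_1/2$. It changes $V_0$ by at most $\|\mu-\mu'\|_1/2$. Summing, the surplus changes by at most $\|\mu-\mu'\|_1/(1-\gamma)$.

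The designer first learns $\hat\mu$ to accuracy $\varepsilon=(1-\gamma)^2/2$. Call a plan *safe* if it satisfies the hypothesis of Lemma 2 for every full-support belief within $\varepsilon$ of $\hat\mu$. She implements a safe plan whose total payoff over the remaining periods is within $1$ of the supremum over safe plans. If there is none, she gives no information. This choice does not require $\mu_R$, because her payoff under obedience does not depend on it.

Algorithm 1 for the true $\mu_R$ and $r=V_0+3(1-\gamma)$ has surplus at least $3(1-\gamma)$ under $\mu_R$. Every belief within $\varepsilon$ of $\hat\mu$ is within $(1-\gamma)^2$ of $\mu_R$, so this plan is safe. The designer therefore earns at least $\Psi(r)$ in the long run. The arguments of Appendix B.3 apply unchanged to this $r$. ∎

## C Omitted Proofs in Section 4

*Proof of Lemma 6.* All limits are as $h\to0$, with $\varepsilon$ and $c$ fixed.

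*Obedience.* Let $w_j$ be the surplus on entering level $j$. All surpluses lie in $[-1,1]$. Since $\gamma^n\to0$, we have $w_N=b+o(1)$.

Under $\mu_R$, a test is a simple random walk with drift $2\varepsilon$. From level $j$, it reaches $N$ before $0$ with probability $p_j=(1-\rho^j)/(1-\rho^N)$. By Wald's identity, its expected duration is at most $N/(2\varepsilon)$. Since $hN\to0$,
$$w_j=p_jb+(1-p_j)w_0+o(1)\qquad\text{uniformly in }1\le j<N.\tag{5}$$
At level $0$,
$$w_0=h\big(V(\pi)-V_0+O(h)\big)+\gamma\big((1-ch)w_0+ch\,w_1\big).$$
Subtract $\gamma w_0$, divide by $h$, and use (5) with $p_1\to1-\rho$. This gives
$$w_0\to\frac{V(\pi)-V_0+c(1-\rho)b}{1+c(1-\rho)}.$$
The limit is positive, because $V(\pi)\ge V_0-be'$ and $c(1-\rho)>e'$.

During the $n$ reward periods, the surplus is a convex combination of $b$ and $w_0$. Together with (5), this shows that all surpluses exceed a positive constant for small $h$. In particular, they exceed $2h$.

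*Evidence and payoff.* Under $\mu_D$, a test starts at level $1$ and has drift $-2\varepsilon$. Its expected duration is therefore at most $1/(2\varepsilon)$. The process $\rho^{-\text{level}}$ is a martingale, so the test reaches $N$ with probability at most $\rho^{N-1}$.

A period at level $0$ carries no evidence, since $\mu_D\pi=\mu_R\pi$. A test period carries $2\varepsilon\log(1/\rho)$. A reward period carries at most $K'=\mathrm{KL}(\mu_D\|\mu_R)$. In expectation, at most $chT$ tests start. With $m$ as in Lemma 2,
$$\mathcal E_T\le chT\big(\log(1/\rho)+\rho^{N-1}nK'\big)+mK'.$$
Since $\rho^{N-1}n\to0$ and $c\log(1/\rho)<e$, this is at most $ehT$ for small $h$ and all large $T$.

Likewise, the expected number of periods in which $\pi$ is not used is at most
$$chT\Big(1+\frac1{2\varepsilon}+\rho^{N-1}n\Big)+m.$$
The long-run payoff is therefore at least $U(\pi)-O(h)$. ∎
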